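# Excess Risk of Convex Estimators in Teacher-Student Settings and the Optimality of Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer ReLU networks outperform kernel methods in teacher-student regression, and the gap is usually attributed to non-convexity. We measure how much of it non-convexity accounts for. In the model of Akiyama and Suzuki, we consider least squares with an arbitrary convex penalty, over networks of bounded norm and any width. We show that the minimax excess risk of these estimators is $(\kappa_d/3+o(1))\,v^2m\log n/n$. Here $n$ is the sample size, $v^2$ is the noise variance, $m$ is the teacher width, and $\kappa_d$ is a constant of the order of the dimension $d$. Thus no convex penalty reaches the parametric rate $1/n$ of a student as narrow as the teacher, even for a single neuron. A wide network with weight decay attains the bound, including the leading constant, so it is asymptotically optimal among all convex regularizers.

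## 1 Introduction

A central aim of learning theory is to identify what lets neural networks outperform kernel methods. The usual approach is to prove a lower bound for a class of competitors and then show that a network beats it. The standard class is that of linear estimators. Their minimax risk does not change when the target class is replaced by its convex hull [13], and this leads to polynomial gaps [17]. Already a single ReLU neuron is hard to approximate with fixed features [22].

Akiyama and Suzuki [2] applied this approach to a ReLU teacher of width $m\le d$. They gave a lower bound of about $n^{-(d+2)/(2d+2)}$ for linear estimators. They also gave an upper bound of order $\log n/n$ for a student of width $m$ trained by two-phase gradient descent. They identified the non-convexity of the model as the source of the gap.

How far does such a separation extend? Kernel ridge regression is least squares with a quadratic penalty, and many nonlinear methods differ from it only in the choice of convex penalty. Examples are the Lasso over any dictionary and wide two-layer networks with weight decay [4, 15]. The convex hull argument says nothing about them. Weight decay is nearly minimax over a norm ball of networks [17, 23], and a sparse regularizer recovers an orthogonal teacher from noiseless data [1]. Neither fact determines what the best convex penalty achieves for a finite teacher under noise.

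We answer this question in the model of [2]. Our contributions are as follows.

- **A lower bound for every convex penalty.** Each such estimator has worst-case in-sample risk at least $(\kappa_d/3-o(1))v^2m\log n/n$, where $\kappa_d\asymp d$. The bound also holds for the excess risk when the outputs are networks of norm $n^{o(1)}$. The penalty may depend arbitrarily on the inputs, and the bound persists in shrinking neighborhoods of a teacher.
- **A matching upper bound.** A wide network with weight decay attains the same constant. Its regularization parameter can be chosen without knowing the teacher or the noise level.
- **The extent of the separation.** The polynomial gap of [2] does not extend to convex estimators, and the order $\log n/n$ guaranteed there is attained by one of them. Non-convexity does have a provable benefit, since least squares over width $m$ has risk $O(1/n)$.

**Other related work: limits of convex regularization.** The closest result we know is that of Guntuboyina et al. [12]. They prove rates of order $\log n/n$ for trend filtering of univariate splines with few knots. They also show that the logarithm is necessary for the constrained total variation estimator. Bellec [5, 6] gives lower bounds for a given penalty at a given signal, and [3, 16] express the risk of convex methods through statistical dimensions of cones. Logarithmic growth of likelihood ratios for networks with redundant units appears in [11].

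Bounds over whole families of penalties are known in high-dimensional linear regression. They cover separable penalties on a constructed design [24], and symmetric or separable convex penalties under proportional asymptotics [10, 20]. Our bound needs no symmetry or separability, and it concerns a model with a fixed number of parameters.

Our upper bound uses dual certificates as in super-resolution [9], a residual decomposition similar to that of [25], and a concentration argument in the spirit of [7]. The second-difference argument behind the lower bound is, to our knowledge, new.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\sigma(t)=t_+$ for the ReLU. We put $\sigma_w(x)=\sigma(w\cdot x)$ and $\ell_{w,z}(x)=(z\cdot x)\mathbf 1\{w\cdot x>0\}$. The inner product and norm of $L_2(P_X)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Their empirical versions carry a subscript $n$. For a measure, $\|\mu\|$ is the total variation norm.

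All problem parameters are fixed while $n\to\infty$. The constants $c,C>0$ may depend on them, but not on $n$ or on the inputs. Constants written $C_T$ may also depend on an auxiliary parameter $T$ and on objects chosen with it.

## 2 Problem settings

Let $d\ge2$. We observe
$$y_i=f^\circ(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The inputs $X=(x_i)$ are i.i.d. from the uniform distribution $P_X$ on $\mathbb S^{d-1}$. The noise variables are i.i.d. and independent of $X$, with mean $0$, variance $v^2>0$ and $|\epsilon_i|\le U$. The *excess risk* of $\hat f$ is $\mathbb E\|\hat f-f^\circ\|^2$, and its *in-sample risk* is $\mathbb E\|\hat f-f^\circ\|_n^2$. We write $f(X)=(f(x_i))_{i\le n}$ and $\xi_n(f)=n^{-1/2}\epsilon\cdot f(X)$.

### 2.1 Model of true functions

Fix $1\le m\le d$ and $0<\sigma_{\min}<1$. For $a\in\{\pm1\}^m$ and $W=(w_1\cdots w_m)\in\mathbb R^{d\times m}$, let $f_{a,W}=\sum_ja_j\sigma_{w_j}$. The teacher class of [2] is
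$$\mathcal F^\circ=\{f_{a,W}:\text{ all singular values of }W\text{ lie in }(\sigma_{\min},1]\}.$$
For a signed measure $\mu$ on $\mathbb S^{d-1}$, put $f_\mu=\int\sigma_w\,d\mu(w)$. The set $\mathcal B_\Lambda=\{f_\mu:\|\mu\|\le\Lambda\}$ consists of the networks of any width with norm at most $\Lambda$. Note that $\mathcal F^\circ\subset\mathcal B_m$.

## 3 Estimators

### 3.1 Convex estimators

We call a measurable estimator *convex* if, for every $y\in\mathbb R^n$,
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal H}\ \tfrac12|y-f(X)|^2+\Omega(f),\tag{1}$$
where $\mathcal H$ is a convex set of functions and $\Omega:\mathcal H\to\mathbb R$ is convex. Both may depend on $n$, $X$, $\mathcal F^\circ$ and the noise law, but not on the labels.

This includes kernel ridge regression, the Lasso and least squares over a convex class. It also includes mean-field networks penalized by a convex functional of the neuron distribution, such as weight decay plus entropy. For $\Lambda\ge m$, define
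$$R_{\rm cvx}(\mathcal F^\circ)=\inf_{\hat f}\ \sup_{f^\circ\in\mathcal F^\circ}\mathbb E\|\hat f-f^\circ\|^2,$$
where $\hat f$ ranges over convex estimators with values in $\mathcal B_\Lambda$.

Some restriction on the outputs is needed when the loss is measured in $L_2(P_X)$. Without one, any estimator could be altered at the $n$ inputs to interpolate the labels, and it would then solve (1) with $\Omega=0$. Our in-sample bound needs no such restriction.

### 3.2 Student networks

Let $f(x;\theta)=\sum_{k\le m'}a_k\sigma(w_k\cdot x)$, where $\theta$ collects the real weights of both layers. The *wide student* $\hat f_{\rm wd}$ has width $m'\ge n+1$ and is a global minimizer of
$$\frac1{2n}\sum_i(y_i-f(x_i;\theta))^2+\frac\lambda2|\theta|^2\quad\text{subject to }|\theta|^2\le2\Lambda .$$
Rescaling the neurons turns $|\theta|^2/2$ into $\sum_k|a_k||w_k|$. By Carathéodory's theorem, $n+1$ neurons reproduce any $f_\mu(X)$ without increasing the norm. Hence $\hat f_{\rm wd}=f_{\hat\mu}$ for a finitely supported solution of
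$$\min_{\|\mu\|\le\Lambda}\ \tfrac12|y-f_\mu(X)|^2+n\lambda\|\mu\|.\tag{2}$$
It is therefore a convex estimator with values in $\mathcal B_\Lambda$.

The *narrow student* $\hat f_{\rm nar}$ minimizes $|y-f(X)|^2$ over the closure of $\mathcal F^\circ$.

## 4 Excess risk analysis and its comparison

### 4.1 Minimax lower bound for convex estimators

We first define the constant. The remainder in the first-order expansion of the ReLU is
$$\psi(s,t)=\sigma(s+t)-\sigma(s)-t\mathbf 1\{s>0\}.$$
For $s\ne0$, it equals $(|t|-|s|)_+$ if $st<0$ and vanishes otherwise. Let $G\sim N(0,I_{d-1})$ and $c_0^2=3/\mathbb E|G_1|^3$. For nonzero $z,z'\in\mathbb R^{d-1}$, put
$$K(z,z')=\frac{c_0^2}{|z|^{3/2}|z'|^{3/2}}\ \mathbb E\int_{\mathbb R}\psi(s,z\cdot G)\,\psi(s,z'\cdot G)\,ds .$$
Let $\xi$ be the continuous centered Gaussian process with covariance $K$. With $\mathcal A_T=\{e^{-T}\le|z|\le1\}$, define
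$$Z_T=\sup_\nu\frac{(\int\xi\,d\nu)_+}{K(\nu,\nu)^{1/2}},\qquad\Gamma(T)=\mathbb EZ_T^2 .$$
Here $K(\nu,\nu)=\iint K\,d\nu\,d\nu$, and $\nu$ ranges over nonzero, nonnegative, finitely supported measures on $\mathcal A_T$. Thus $\Gamma(T)$ is the statistical dimension of the cone of ways to split one neuron, over a range of angles of logarithmic length $T$.

**Proposition 1.** *The limit $\kappa_d=\lim_{T\to\infty}\Gamma(T)/T$ exists, and $cd\le\kappa_d\le Cd$ with absolute constants $c,C>0$.*

Put
$$R_n=\frac{\kappa_d}{3}\cdot\frac{v^2m\log n}{n}.$$

**Theorem 1.** *Fix $a\in\{\pm1\}^m$ and a matrix $W^*$ with singular values in $(\sigma_{\min},1)$. Every sequence of convex estimators satisfies*
$$\sup_{|W-W^*|\le1/\log n}\mathbb E\|\hat f-f_{a,W}\|_n^2\ge(1-o(1))R_n ,$$
*where the data are generated by $f_{a,W}$. If the estimators take values in $\mathcal B_{\Lambda_n}$ with $\Lambda_n=n^{o(1)}$, the same bound holds for the excess risk.*

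The proof is in Appendix A. It rests on a mismatch between two exponents. Because of the kink, splitting a neuron by an angle $\delta$ changes the function by order $\delta^{3/2}$. The fitted values of a convex estimator are determined by a scalar potential. On average over teachers, the second differences of this potential are only of order $\delta^2$.

The potential therefore cannot stop the estimator from fitting noise by splitting neurons. This happens at every angle from $n^{-1/3}$ to $1$, a range of logarithmic length $\frac13\log n$.

### 4.2 Excess risk of the neural networks

**Theorem 2.** *Fix $\Lambda\ge m$, and let $\lambda=\lambda_n$ satisfy $n\lambda^2/\log\log n\to\infty$ and $n\lambda^2/\log n\to0$. Then*
$$\sup_{f^\circ\in\mathcal F^\circ}\mathbb E\|\hat f_{\rm wd}-f^\circ\|^2\le(1+o(1))R_n ,$$
*and the same bound holds for the in-sample risk.*

For example, one may take $\lambda=n^{-1/2}(\log n)^{1/4}$. The proof is in Appendix B. It also shows that, if $\Lambda>m$, the norm constraint is inactive with probability tending to one. The two theorems together give the exact asymptotics.

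**Corollary 1.** *For fixed $\Lambda\ge m$, we have $R_{\rm cvx}(\mathcal F^\circ)=(1+o(1))R_n$, and the wide student attains this value.*

For comparison we record a routine parametric bound, proved in Appendix C.

**Proposition 2.** *The narrow student satisfies $\sup_{f^\circ\in\mathcal F^\circ}\mathbb E\|\hat f_{\rm nar}-f^\circ\|^2\le C/n$.*

Passing from linear to convex estimators thus removes the polynomial loss and leaves exactly one logarithm above the parametric rate.

## 5 Conclusion

We determined the minimax risk of convex-penalized least squares for two-layer ReLU teachers, and showed that weight decay is asymptotically the best convex penalty. The results are asymptotic for fixed $d$, $m$ and $\sigma_{\min}$, and they concern global minimizers. The lower bound does not cover other loss functions, label-dependent tuning, or pruning followed by refitting. We do not know a closed form for $\kappa_d$.

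## A Proof of Theorem 1

Throughout the appendices, $L=\log n$, and $\mathbb E_\epsilon$ is expectation over the noise only. For $w,z\in\mathbb R^d$, put
$$\psi_{w,z}=\sigma_{w+z}-\sigma_w-\ell_{w,z},\qquad\phi_{w,z}=\frac{\psi_{w,z}}{\gamma|z|^{3/2}},\qquad\gamma^2=\frac1{\sqrt{2\pi}\,d\,c_0^2}.$$
Thus $\psi_{w,z}(x)=\psi(w\cdot x,z\cdot x)$. Lemmas 1–4 are stated and proved in Appendix D, where the design event $\mathcal E_n$ is also defined.

By Lemma 3(b), for outputs in $\mathcal B_{\Lambda_n}$ the two risks agree up to a factor $1+o(1)$ and an additive $o(1/n)$. It therefore suffices to treat the in-sample risk.

Let $\mathcal N$ be the ball of radius $1/L$ around $W^*$, and let $F(W)=f_{a,W}(X)$. For labels $F(W)+\epsilon$, write $\mathbf e=\mathbf e(W)=\hat f(X)-F(W)$. Passing to a subsequence on which the claim fails, we may assume
$$\sup_{W\in\mathcal N}\mathbb E|\mathbf e(W)|^2\le CL.\tag{3}$$

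### A.1 The potential

Let $M(y)$ be the minimum value in (1), and let $\hat y=\hat f(X)$. The function $M$ is convex, because it is a partial minimum of a jointly convex function. Using the minimizer at $y$ as a competitor at $y'$ gives
$$M(y')\le M(y)+(y-\hat y)\cdot(y'-y)+\tfrac12|y'-y|^2 .$$
Hence $\nabla M(y)=y-\hat y$. Put $N(W,\epsilon)=M(F(W)+\epsilon)-M(0)-\frac12|\epsilon|^2$. Convexity and the last display give, respectively,
$$(\epsilon-\mathbf e(W))\cdot(F(W')-F(W))\le N(W',\epsilon)-N(W,\epsilon),\tag{4}$$
$$N(W,\epsilon')-N(W,\epsilon)\le-\mathbf e(W)\cdot(\epsilon'-\epsilon).$$

The Efron–Stein inequality [8] states that $\operatorname{Var}N\le\sum_i\mathbb E(N^{(i)}-N)_+^2$, where $N^{(i)}$ is obtained by resampling $\epsilon_i$. It gives $\operatorname{Var}_\epsilon N\le4U^2\mathbb E_\epsilon|\mathbf e|^2$.

Let $\Phi(W)=\mathbb E_\epsilon N(W,\epsilon)$. Take expectations in (4) for the pair $W,W^*$ in both orders, and use $|F(W)-F(W^*)|\le C\sqrt n$. Together with (3), we obtain for all $W\in\mathcal N$
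$$\mathbb E|N(W,\epsilon)-\Phi(W)|\le C\sqrt L,\qquad\mathbb E|\Phi(W)-\Phi(W^*)|\le C\sqrt{nL}.\tag{5}$$

### A.2 Test vectors

Fix $T\ge1$. We can choose a finite set $\mathcal Z\subset\mathcal A_T$ and a bounded continuous map $t:\mathbb R^{\mathcal Z}\to[0,\infty)^{\mathcal Z}$ such that, with $\Xi=(v\xi(z))_{z\in\mathcal Z}$ and $t=t(\Xi)$,
$$\mathbb E[2t\cdot\Xi-t^\top Kt]\ge v^2\Gamma(T)-1,\qquad\mathbb E[t^\top Kt]\le v^2\Gamma(T)+1.\tag{6}$$
Indeed, $v^2Z_T^2=\sup_{\nu\ge0}[2v\int\xi\,d\nu-K(\nu,\nu)]$. The suprema over increasing finite sets with dense union increase to this value. On a finite set the supremum is attained by Lemma 1, at a measurable $t^*$, and it equals $t^{*\top}Kt^*$. By Lemma 1 again, $t^*$ is square integrable. Approximating it in $L_2$ by bounded continuous nonnegative maps gives (6).

Write $w_j^*=\rho_ju_j$ with $|u_j|=1$, and fix linear isometries $O_j:\mathbb R^{d-1}\to u_j^\perp$. Put
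$$\delta_b=L^{-10}e^{-b(T+\sqrt T)},\qquad0\le b<J,$$
where $J$ is maximal subject to $\delta_{J-1}e^{-T}\ge L^{10}n^{-1/3}$. Then $J=(1+o(1))L/(3(T+\sqrt T))$.

For $\alpha=(j,b,z)$ with $z\in\mathcal Z$, let $z_\alpha=\delta_bO_jz$. Let $\zeta_\alpha$ be the matrix whose $j$-th column is $\rho_jz_\alpha$ and whose other columns vanish. With $\vartheta=L^{-4}$, define the normalized second difference of a function $H$ by
$$\Delta_\alpha H(W)=\frac{H(W+\zeta_\alpha)-H(W)+\vartheta^{-1}[H(W-\vartheta\zeta_\alpha)-H(W)]}{\gamma\rho_j|z_\alpha|^{3/2}\sqrt n}.$$
For $H=F$ the linear terms cancel. Writing $w=w_j/\rho_j$, we get
$$\chi_\alpha:=\Delta_\alpha F(W)=a_jn^{-1/2}\big(\phi_{w,z_\alpha}+\sqrt\vartheta\,\phi_{w,-\vartheta z_\alpha}\big)(X).$$

On $\mathcal E_n$, the second summand contributes a vector of norm at most $CL^{-2}$. Lemmas 2–4 then give the following, uniformly over $W\in\mathcal N$ and $X\in\mathcal E_n$.

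- Within a block $(j,b)$, we have $\chi_\alpha\cdot\chi_{\alpha'}=K(z,z')+o(1)$. The vector $\Xi_{jb}=(\epsilon\cdot\chi_{(j,b,z)})_{z\in\mathcal Z}$ converges in law to $\Xi$ and has bounded second moment.
- For $j=j'$ and $b\ne b'$, we have $|\chi_\alpha\cdot\chi_{\alpha'}|\le Ce^{-|b-b'|\sqrt T/2}+CL^{-2}$.
- For $j\ne j'$, we have $|\chi_\alpha\cdot\chi_{\alpha'}|\le CL^{-2}$.

There are at most $C_TL$ indices $\alpha$. Bounding row sums shows that the Gram matrix of the $\chi_\alpha$ has operator norm at most $C_T$.

### A.3 Second differences of the potential

Draw $W$ from a smooth density $\pi$ supported within distance $1/(2L)$ of $W^*$, obtained by rescaling a fixed density. Its second derivatives have $L_1$ norm at most $CL^2$. Write $\mathbb E'[\,\cdot\,]=\mathbb E[\,\cdot\ \mathbf 1_{\mathcal E_n}]$, where the expectation is over $W$, $X$ and $\epsilon$.

Applying (4) at $W+\zeta_\alpha$ and at $W-\vartheta\zeta_\alpha$ gives
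$$\mathbf e\cdot\chi_\alpha\ge\epsilon\cdot\chi_\alpha-\beta_\alpha-\tau_\alpha,\qquad\beta_\alpha=\Delta_\alpha\Phi,\quad\tau_\alpha=\Delta_\alpha(N-\Phi).\tag{7}$$
We need three bounds on the last two terms.

First, by (5),
$$\mathbb E'|\tau_\alpha|\le\frac{C\vartheta^{-1}\sqrt L}{\sqrt n\,|z_\alpha|^{3/2}}\le CL^{-10}.$$

Second, we move the difference from $\Phi$ to $\pi$. The function
$$\pi(W-\zeta_\alpha)-\pi(W)+\vartheta^{-1}[\pi(W+\vartheta\zeta_\alpha)-\pi(W)]$$
has integral zero and is supported in $\mathcal N$. By Taylor's formula, its $L_1$ norm is at most $CL^2|z_\alpha|^2$. Since $\mathcal E_n$ does not depend on $W$, (5) gives
$$|\mathbb E'\beta_\alpha|\le\frac{C\sqrt{nL}\,L^2|z_\alpha|^2}{\sqrt n\,|z_\alpha|^{3/2}}\le CL^{-5/2}.$$

Third, averaging (7) over $\epsilon$ gives $\beta_\alpha\ge-\chi_\alpha\cdot\mathbb E_\epsilon\mathbf e$. The Gram bound, the Cauchy–Schwarz inequality and (3) yield $\sum_\alpha\mathbb E'(-\beta_\alpha)_+\le C_TL$. Combined with the second bound, this gives
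$$\sum_\alpha\mathbb E'|\beta_\alpha|\le C_TL .$$

### A.4 Conclusion of the proof

Put $t_{jb}=t(\Xi_{jb})$, denote its coordinates by $t_\alpha\ge0$, and let $\mathbf g=\sum_\alpha t_\alpha\chi_\alpha$. By (7),
$$|\mathbf e|^2\ge2\mathbf e\cdot\mathbf g-|\mathbf g|^2\ge2\sum_{j,b}t_{jb}\cdot\Xi_{jb}-|\mathbf g|^2-2\sum_\alpha t_\alpha(\beta_\alpha+\tau_\alpha).$$
Uniformly over $W\in\mathcal N$ and $X\in\mathcal E_n$, we have $\mathbb E_\epsilon t_\alpha=\mathbb E\,t_z(\Xi)+o(1)$. The variable $\beta_\alpha$ does not depend on $\epsilon$, and $t$ is bounded. The three bounds of A.3 therefore show that the last sum has $\mathbb E'$-expectation $o(L)$.

By Lemma 1, $(\sum_zt_{jb,z})^2\le CT\,t_{jb}^\top Kt_{jb}$. The Gram estimates then give
$$|\mathbf g|^2\le(1+\iota_T)\sum_{j,b}t_{jb}^\top Kt_{jb}+o(L),\qquad\iota_T=CTe^{-\sqrt T/2}.$$
Using (6) and the convergence of $\Xi_{jb}$, we conclude that
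$$\mathbb E'|\mathbf e|^2\ge mJ\big[v^2\Gamma(T)-1-\iota_T(v^2\Gamma(T)+1)\big]-o(L).$$
Divide by $L$, let $n\to\infty$, and then let $T\to\infty$. The right side tends to $mv^2\kappa_d/3$. Since $|\mathbf e|^2=n\|\hat f-f_{a,W}\|_n^2$, the theorem follows. ∎

## B Proof of Theorem 2

Write $f^\circ=f_{\mu^\circ}$ with $\mu^\circ=\sum_ja_j\rho_j\delta_{u_j}$, where $|u_j|=1$ and $\rho_j\le1$. The matrix $(u_1\cdots u_m)$ has smallest singular value at least $\sigma_{\min}$. All estimates below are uniform over $f^\circ\in\mathcal F^\circ$ and $X\in\mathcal E_n$. Let $\mu$ be any finitely supported measure with $\|\mu\|\le\Lambda$, and put $h=f_\mu-f^\circ$.

### B.1 A dual certificate

Fix a smooth nonincreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=1$, $\omega'(0)<0$ and $\omega=0$ on $[1,\infty)$. Put
$$\eta(w)=\sum_ja_j\,\omega\big((1-(w\cdot u_j)^2)/r_1^2\big),$$
where the constant $r_1>0$ is small enough that the summands have disjoint supports. Then $\eta$ is even, $\eta(u_j)=a_j$, and
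$$1-|\eta(w)|\ge c\min_j(1-(w\cdot u_j)^2).$$

The map $p\mapsto(w\mapsto\langle p,\sigma_w\rangle)$ multiplies spherical harmonics of even degree $k$ by a nonzero number of order $(1+k)^{-(d+2)/2}$ [4, Appendix D]. The derivatives of $\eta$ of each order are bounded. Hence there is $p$ with $\|p\|\le C$ and $\langle p,\sigma_w\rangle=\eta(w)$. Consequently,
$$\|\mu\|-\|\mu^\circ\|=\langle p,h\rangle+B,\qquad B:=\|\mu\|-\int\eta\,d\mu\ge0.\tag{8}$$

### B.2 Decomposition of the error

Let $r_0\le r_1$ be a small constant, fixed below. Call an atom of $\mu$ *regular* if, for some $j$, it has sign $a_j$ and lies at $\pm(u_j+z)/\sqrt{1+|z|^2}$ with $z\perp u_j$ and $|z|\le r_0$. By the properties of $\eta$, the other atoms have total mass at most $CB$.

Let $V$ be the span of the linear functions and the functions $\ell_{u_j,z}$, for $j\le m$ and $z\in\mathbb R^d$. Since $\sigma_{-w}-\sigma_w$ is linear and $f^\circ\in V$, we can write
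$$h=h_0+\sum_ja_jg_j+q,\qquad h_0\in V,\qquad g_j=\int\psi_{u_j,z}\,d\nu_j(z).$$
Here $\nu_j\ge0$ has mass at most $\Lambda$, and $q\in\mathcal B_{CB}$ collects the irregular atoms.

Functions in $V$ are linear on each of the $2^m$ cones cut out by the hyperplanes $u_j^\perp$. Each cone contains a spherical cap of radius $c$. Hence $\|h_0\|_\infty\le C\|h_0\|$.

A *piece* of $g_j$ is the function obtained by restricting $\nu_j$ to a subset. Pieces are nonnegative, so the squared norms of disjoint pieces sum to at most the squared norm of their sum. Let $g$ be a piece of $g_j$ with $|z|\le\delta$, and let $g'$ be a piece of $g_l$ with $l\ne j$. By Lemma 2,
$$\|g\|_1\le C\sqrt\delta\,\|g\|,\qquad0\le\langle g,g'\rangle\le C\|g\|_1\|g'\|_1,\tag{9}$$
with $C$ independent of $r_0$. It follows that
$$\Big\|h_0+\sum_ja_jg_j\Big\|^2\ge(1-C\sqrt{r_0})\Big(\|h_0\|^2+\sum_j\|g_j\|^2\Big).$$
Fix $r_0$ so that the first factor is at least $1/2$. With $H=\|h\|+B$, we obtain
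$$\|h_0\|_\infty+\|q\|_\infty+\sum_j\|g_j\|\le CH.\tag{10}$$

### B.3 The noise term

Fix $T\ge1$. Put $\delta_0=1/L$ and $\delta_*=\delta_0e^{-JT}$, where $J$ is now maximal subject to $\delta_*\ge n^{-1/3}$. Then $J\le L/(3T)$. We split each $g_j$ into three ranges of $|z|$.

*The range $\delta_*<|z|\le\delta_0$.* Denote this piece by $\bar g_j$, and put $\bar g=\sum_ja_j\bar g_j$ and $S^2=\sum_j\|\bar g_j\|^2$. By positivity, (9) and (10),
$$\langle h,\bar g\rangle\ge S^2-C\sqrt{\delta_0}\,HS,\qquad\|\bar g\|\le(1+C\delta_0)S.$$
Hence $S\le\|h\|+C\sqrt{\delta_0}\,H$.

Divide the range into $J$ blocks of logarithmic length $T$. Let $Z_{jb}$ be the supremum of $(a_j\xi_n(g))_+/\|g\|$ over the cone generated by the $\psi_{u_j,z}$ with $z\perp u_j$ in block $b$. Put $Z^2=\sum_{j,b}Z_{jb}^2$. Positivity and the Cauchy–Schwarz inequality give $\xi_n(\bar g)\le ZS$. By Lemma 4(b),
$$\mathbb E_\epsilon Z^2\le(1+o(1))\,Q_T,\qquad Q_T:=\frac{mv^2\Gamma(T)L}{3T}.$$

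*The range $|z|>\delta_0$.* It is covered by $O(\log L)$ shells $\delta/e<|z|\le\delta$. Let $g$ be the piece in one shell. By Lemma 2(b) and (9), its mass is at most $C\delta^{-3/2}\|g\|$. Hence $|\xi_n(g)|\le CY(u_j,\delta)\|g\|$, with $Y$ as in Lemma 4(a). By Cauchy–Schwarz and (10), this range contributes at most $H$ times a variable with second moment $O(\log L)$.

*The range $|z|\le\delta_*$.* It contributes at most $\Lambda\delta_*^{3/2}\sum_jY(u_j,\delta_*)$, and $\delta_*^{3/2}\le C_Tn^{-1/2}$.

It remains to treat $h_0$ and $q$. The supremum of $|\xi_n|$ over the unit ball of $V$ has bounded second moment, since $V$ has bounded dimension and uniformly bounded unit vectors. So does $\sup_{|w|=1}|\xi_n(\sigma_w)|$, by Dudley's inequality. Altogether, simultaneously for all $\mu$,
$$\xi_n(h)\le Z\|h\|+Z_1H+Z_2n^{-1/2}.\tag{11}$$
Here $Z_1,Z_2\ge0$ do not depend on $\mu$, and $\mathbb E_\epsilon Z_1^2\le C_T\log L$ and $\mathbb E_\epsilon Z_2^2\le C_T$. The term $C\sqrt{\delta_0}\,Z$ has been included in $Z_1$.

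### B.4 The risk

Define
$$\Psi(\epsilon)=\sup_\mu\,[\epsilon\cdot h(X)-P(\mu)],\qquad P(\mu)=\tfrac n2\|h\|_n^2+n\lambda(\|\mu\|-\|\mu^\circ\|).$$
This function is convex and nonnegative, and the supremum is attained at the solution $\hat\mu$ of (2).

Put $A=\sqrt n\lambda$ and $r=\sqrt n\|h\|$. By (8), (11) and Lemma 3(b), for large $n$ the expression in brackets is at most
$$(Z+Z_1+CA)\,r-\tfrac12(1-n^{-c_1})r^2+\sqrt n\,(Z_1-A)B+Z_2+1.$$
Since $A^2/\log L\to\infty$, the event $\max(Z_1,Z_2)\le A$ has probability tending to one. On this event,
$$2\Psi\le(1+o(1))(Z+CA)^2+2A+2 .$$
Fix $\iota\in(0,1)$. We have $A=o(\sqrt L)$, and Markov's inequality gives $Z^2\le(1+\iota)\mathbb E_\epsilon Z^2$ with probability at least $\iota/2$. So for large $n$, the convex set
$$\mathcal C=\{\epsilon\in[-U,U]^n:2\Psi(\epsilon)\le(1+2\iota)Q_T\}$$
has probability at least $\iota/3$.

We now pass to expectations. Let $\mathbf e=\hat f_{\rm wd}(X)-f^\circ(X)$. Compare $\hat\mu$ with $(1-s)\hat\mu+s\mu^\circ$ and let $s\downarrow0$. This gives
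$$\epsilon\cdot\mathbf e-n\lambda(\|\hat\mu\|-\|\mu^\circ\|)\ge|\mathbf e|^2,$$
and hence $|\mathbf e|^2\le2\Psi(\epsilon)$. Also $\Psi(\epsilon')\ge\Psi(\epsilon)-|\epsilon'-\epsilon|\,|\mathbf e|$. These two inequalities imply
$$\sqrt{2\Psi(\epsilon)}\le\sqrt{2\Psi(\epsilon')}+2|\epsilon-\epsilon'|.$$

For a convex set $\mathcal C\subset[-U,U]^n$ and independent coordinates, Talagrand's inequality [19] states that
$$\mathbb E_\epsilon\exp\big(\operatorname{dist}(\epsilon,\mathcal C)^2/(16U^2)\big)\le1/\mathbb P(\mathcal C).$$
Therefore
$$\mathbb E_\epsilon|\mathbf e|^2\le2\,\mathbb E_\epsilon\Psi\le\Big(\sqrt{(1+2\iota)Q_T}+C\sqrt{\log(3/\iota)}\Big)^2 .$$
The complement of $\mathcal E_n$ contributes $O(n^{-2})$ to either risk. Let $n\to\infty$, then $\iota\to0$ and $T\to\infty$. This proves the in-sample bound, and Lemma 3(b) transfers it to the excess risk. ∎

Finally, $\Psi(\epsilon)\ge0$ gives $\epsilon\cdot\mathbf e\ge P(\hat\mu)$. Hence $\Psi(2\epsilon)\ge P(\hat\mu)\ge n\lambda(\|\hat\mu\|-m)$. The argument above, applied to the noise $2\epsilon$, gives $\mathbb E_\epsilon\Psi(2\epsilon)=O(L)$. So $\mathbb P(\|\hat\mu\|=\Lambda)\to0$ when $\Lambda>m$.

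## C Proof of Proposition 2

A network in the closure of $\mathcal F^\circ$ determines its parameters up to permutation. Its kinks determine the hyperplanes $w_j^\perp$ and the numbers $a_j|w_j|$. Its odd part $\frac12\sum_ja_jw_j\cdot x$ then determines the orientations, by linear independence.

For two such networks with difference $h$, let $D$ be the smallest value of $|W-W'|$ over parameterizations with the same signs $a$. Put $D=1$ if there are none. We claim that $\min(1,D)\le C\|h\|$.

Suppose not. Compactness and identifiability then give $W_k\ne W_k'$ with a common limit $W$ and
$$\|f_{a,W_k'}-f_{a,W_k}\|/|W_k'-W_k|\to0.$$
Along a subsequence, $(W_k'-W_k)/|W_k'-W_k|$ tends to a nonzero matrix $(z_1\cdots z_m)$. Dominated convergence gives $\sum_ja_j\ell_{w_j,z_j}=0$ almost everywhere. The absence of a jump across $w_j^\perp$ forces $z_j\parallel w_j$. The absence of a kink then forces $z_j=0$, which is a contradiction.

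Let $Z=\sup_{w,\,|z|\le1}|\xi_n(\ell_{w,z})|$. These functions form a bounded VC-subgraph class, so $\mathbb EZ^2\le C$. We have $\sigma_w=\ell_{w,w}$ and $\sigma_{w+z}-\sigma_w=\int_0^1\ell_{w+sz,z}\,ds$. Hence
$$|\xi_n(h)|\le CZ\min(1,D)\le CZ\|h\|.$$
For $h=\hat f_{\rm nar}-f^\circ$, optimality gives $\|h\|_n^2\le2n^{-1/2}\xi_n(h)$. On $\mathcal E_n$, Lemma 3(b) now yields $\|h\|^2\le C(1+Z^2)/n$. The complement of $\mathcal E_n$ contributes $O(n^{-2})$. ∎

## D Auxiliary lemmas

We use Dudley's inequality, the Sudakov–Fernique inequality and the Vapnik–Chervonenkis inequality in their standard forms [8, 21].

### D.1 Proof of Proposition 1

In this subsection all constants are absolute, and norms are taken in $L_2(ds\otimes dP_G)$. Let $\phi_z=c_0|z|^{-3/2}\psi(s,z\cdot G)$, so that $K(z,z')=\langle\phi_z,\phi_{z'}\rangle$.

The function $\psi(\cdot,t)$ is nonnegative, bounded by $|t|$ and supported in $[-|t|,|t|]$. Its integral is $t^2/2$, and its square has integral $|t|^3/3$. Moreover, $\psi$ is positively homogeneous and 1-Lipschitz in $t$. With Hölder's inequality, these facts give
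$$K(rz,rz')=K(z,z'),\qquad0\le K(z,z')\le\tfrac32(|z|/|z'|)^{1/2}$$
for all $r>0$. They also give $\|\phi_z-\phi_{z'}\|\le C|z-z'|$ on $\mathcal A_1$.

**Lemma 1.** *For $T\ge1$ and a nonnegative measure $\nu$ on $\mathcal A_T$, we have $\nu(\mathcal A_T)^2\le CT\,K(\nu,\nu)$.*

*Proof.* For $z\in\mathcal A_1$, we have $\langle\phi_z,\mathbf 1\{|s|\le1\}\rangle\ge c$. This proves the case $T=1$. In general, split $\nu$ into $\lceil T\rceil$ shells, and use scale invariance, $K\ge0$ and the Cauchy–Schwarz inequality. ∎

Split a measure on $\mathcal A_{T+T'}$ at radius $e^{-T}$. Since $K\ge0$, the Cauchy–Schwarz inequality gives $Z_{T+T'}^2\le Z_T^2+\tilde Z^2$, where $\tilde Z$ has the law of $Z_{T'}$. Thus $\Gamma$ is nondecreasing and subadditive. Lemma 1 and Dudley's inequality give
$$\Gamma(1)\le C\,\mathbb E\sup_{\mathcal A_1}\xi^2\le Cd .$$
By Fekete's lemma, the limit $\kappa_d$ exists and is at most $Cd$.

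For the lower bound, take unit vectors $u,z$ and put $\chi_u=-\operatorname{sign}(s)\mathbf 1\{|s|\le1\}\,u\cdot G$. The function $t\mapsto-\int_{-1}^1\operatorname{sign}(s)\psi(s,t)\,ds$ is odd and has the sign of $t$. Hence $\langle\phi_z,\chi_u\rangle=c'\,u\cdot z$ for an absolute $c'>0$.

It follows that $\|\phi_z-\phi_{z'}\|\ge c|z-z'|$ on the unit sphere. The Sudakov–Fernique inequality gives $\mathbb E\max_{|z|=1}\xi(z)\ge c\sqrt d$. For integer $T$, let $\nu$ put a unit mass at a maximizer of $\xi$ on each sphere $|z|=e^{-k}$, $0\le k\le T$. Then $K(\nu,\nu)\le C(T+1)$, so $\mathbb EZ_T\ge c\sqrt{(T+1)d}$. Hence $\kappa_d\ge cd$. ∎

### D.2 Geometry of the remainders

Let $\tilde x\sim N(0,I_d)$. For positively 1-homogeneous functions $g,g'$, we have
$$\langle g,g'\rangle=\mathbb E[g(\tilde x)g'(\tilde x)]/d,\qquad\|g\|_1=\mathbb E|g(\tilde x)|/\mathbb E|\tilde x|.\tag{12}$$

**Lemma 2.** *Let $|w|,|w'|\in[1/2,2]$ and $|z|,|z'|\le\delta\le1$. Put $I_{w,\delta}=\mathbf 1\{|w\cdot x|\le\delta\}$.*

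*(a) We have $0\le\psi_{w,z}\le|z|I_{w,|z|}$, $|\psi_{w,z}-\psi_{w,z'}|\le|z-z'|I_{w,\delta}$ and $\|I_{w,\delta}\|_1\le C\delta$. In particular, $\langle\phi_{w,z},\phi_{w,z'}\rangle\le C(|z|/|z'|)^{1/2}$ for nonzero $z,z'$.*

*(b) If $|w|=1$ and $z\perp w$, then $\|\psi_{w,z}\|_1\ge c|z|^2$.*

*(c) If the matrix $(w\ w')$ has smallest singular value at least $\sigma_{\min}$, then $\langle\psi_{w,z},\psi_{w',z'}\rangle\le C|z|^2|z'|^2$.*

*Proof.* Part (a) follows from the properties of $\psi$ and the bounded density of $w\cdot x$ near zero. Part (b) follows from (12) and $\int\psi(s,t)\,ds=t^2/2$.

For (c), it suffices to show $\langle I_{w,\delta},I_{w',\delta'}\rangle\le C\delta\delta'$. If $\max(\delta,\delta')\ge c$, this follows from (a). Otherwise the two slabs are disjoint when $d=2$. When $d\ge3$, the pair $(w\cdot x,w'\cdot x)$ has a bounded density near the origin. ∎

### D.3 The design event

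Let $\mathcal D_n$ consist of the functions $\phi_{w,z}$ and $\delta^{-1/2}I_{w,\delta}$ with $|w|\in[1/2,2]$ and $|z|,\delta\in[n^{-1/3},1]$.

**Lemma 3.** *There are $c_1>0$ and events $\mathcal E_n$, depending only on $X$, with $\mathbb P(\mathcal E_n^c)=O(n^{-2})$, on which:*

*(a) $|\langle g,g'\rangle_n-\langle g,g'\rangle|\le n^{-1/7}$ for all $g,g'\in\mathcal D_n$;*

*(b) $\big|\|h\|_n^2-\|h\|^2\big|\le n^{-c_1}(\|h\|^2+\Lambda^2/n)$ for all $\Lambda>0$ and $h\in\mathcal B_\Lambda$.*

*Proof.* (a) The products $gg'$ take values in $[0,Cn^{1/3}]$. Their level sets are Boolean combinations of boundedly many quadratic inequalities, so they form a class of bounded VC dimension. Apply the Vapnik–Chervonenkis inequality at accuracy $cn^{-1/3-1/7}$, and integrate over the levels. The failure probability is at most $Cn^C\exp(-cn^{1/21})$.

(b) By homogeneity we may take $\Lambda=1$. We first bound the entropy of $\mathcal B_1$, following [14].

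For $0<\varepsilon\le1$, put $\varrho=\varepsilon^{2/(d+1)}$. Let $\bar w$ be the nearest point to $w$ in a $\varrho$-net of size $C\varrho^{1-d}$. Write
$$f_\mu=\int\sigma_{\bar w}\,d\mu+\int(\sigma_w-\sigma_{\bar w})\,d\mu .$$
The first term ranges over a set of uniform $\varepsilon$-entropy at most $C\varrho^{1-d}\log(e/\varepsilon)$.

The second integrand is bounded by $\varrho$ and is 2-Lipschitz in $x$. Apply Hoeffding's inequality on an $\varepsilon$-net of inputs. It shows that the second term is uniformly within $C\varepsilon$ of an average of $\lceil C\varrho^2\varepsilon^{-2}\log(e/\varepsilon)\rceil$ functions, each equal to $0$ or $\pm(\sigma_w-\sigma_{\bar w})$. Rounding each $w$ to an $\varepsilon$-net shows that the uniform $\varepsilon$-entropy of $\mathcal B_1$ is at most
$$C\varepsilon^{-2(d-1)/(d+1)}\log^2(e/\varepsilon)\le C\varepsilon^{-2d/(d+1)}.$$

Functions in $\mathcal B_1$ are 1-Lipschitz, so $\|h\|\le r$ implies $\|h\|_\infty\le Cr^{2/(d+1)}$. The uniform entropy integral of $\{h\in\mathcal B_1:\|h\|\le r\}$ is therefore at most $Cr^\alpha$, where $\alpha=2/(d+1)^2$.

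Let $D_r$ be the supremum of $|\|h\|_n^2-\|h\|^2|$ over this set. We use the self-bounding argument of [18]. For $h,h'$ in the set,
$$\|h^2-h'^2\|_n\le2(r^2+D_r)^{1/2}\|h-h'\|_\infty .$$
Symmetrization and Dudley's inequality give, for each $k\ge2$,
$$\|D_r\|_{L_k}\le C_kn^{-1/2}r^\alpha\big(r^2+\|D_r\|_{L_k}\big)^{1/2}.$$
For $r\ge n^{-1/2}$, this implies $\|D_r\|_{L_k}\le C_kn^{-\alpha/2}r^2$. Apply Markov's inequality with large $k$, and take a union bound over $r=2^in^{-1/2}\le2$. This proves (b) with $c_1=\alpha/4$. ∎

### D.4 The local limit of the noise

**Lemma 4.** *Let the designs satisfy $X\in\mathcal E_n$.*

*(a) For $|w|\in[1/2,2]$ and $n^{-1/3}\le\delta\le1$, the variable*
$$Y(w,\delta)=\delta^{-3/2}\sup_{|z|\le\delta}|\xi_n(\psi_{w,z})|$$
*satisfies $\mathbb E_\epsilon Y^2\le C$.*

*(b) Fix $T\ge1$. Let $|u_n|=1$ and $|w_n-u_n|\to0$, and let $O_n:\mathbb R^{d-1}\to u_n^\perp$ be linear isometries. Let $\delta_n\to0$ with $\delta_ne^{-T}\ge n^{-1/3}$. For $z\in\mathcal A_T$, put $\phi^n_z=\phi_{w_n,\delta_nO_nz}$. Then:*

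- *$\langle\phi^n_z,\phi^n_{z'}\rangle$ and $\langle\phi^n_z,\phi^n_{z'}\rangle_n$ converge uniformly to $K(z,z')$;*
- *given $X$, the process $z\mapsto\xi_n(\phi^n_z)$ converges in law to $v\xi$ in $C(\mathcal A_T)$, and all moments of its supremum norm are bounded;*
- *for either sign, $\mathbb E_\epsilon\sup_g(\pm\xi_n(g))_+^2/\|g\|^2\to v^2\Gamma(T)$, where $g\ne0$ ranges over the cone generated by the $\phi^n_z$.*

Since the sequences in (b) are arbitrary, the convergence is uniform over the choices made in Appendices A and B.

*Proof.* Lemmas 2(a) and 3(a) give $\|\psi_{w,z}-\psi_{w,z'}\|_n\le C\sqrt\delta\,|z-z'|$ for $|z|,|z'|\le\delta$. By Hoeffding's inequality, $\xi_n$ has sub-Gaussian increments in this metric. Dudley's inequality gives (a), as well as the tightness and moment bounds in (b).

To compute the kernel, rotate so that $w_n$ points along the first axis. Along a subsequence, $O_n$ converges to an isometry onto the orthogonal complement of that axis. In (12), write $\tilde x=(\delta_ns,G)$. Then
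$$\langle\phi^n_z,\phi^n_{z'}\rangle=\frac{c_0^2}{|z|^{3/2}|z'|^{3/2}}\,\mathbb E_G\int\psi(|w_n|s,O_nz\cdot\tilde x)\,\psi(|w_n|s,O_nz'\cdot\tilde x)\,e^{-\delta_n^2s^2/2}\,ds .$$
For large $n$, the integrand is at most $C|G|^2\mathbf 1\{|s|\le4|G|\}$. Dominated convergence along any convergent sequences $z_n,z_n'$ gives uniform convergence to $K$. Lemma 3(a) gives the same for the empirical kernel.

We have $n^{-1/2}\|\phi^n_z\|_\infty\le Cn^{-1/3}$. Lindeberg's theorem therefore gives convergence of the finite-dimensional laws, and tightness gives convergence of the process.

Finally, by Lemma 1, $K(\nu,\nu)\ge c/T$ for probability measures $\nu$ on $\mathcal A_T$. So $\|\int\phi^n_z\,d\nu\|^2/K(\nu,\nu)\to1$ uniformly in $\nu$, and $Z_T$ is a Lipschitz functional of $\xi$ in the supremum norm. Convergence in law and the moment bounds give the last assertion. ∎
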